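\documentclass{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\pds}{p_{\textup{ds}}}
\newcommand{\ppar}{p_{\textup{Pareto}}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\Ind}{\mathbf{1}}

\begin{document}

\title{Peer-Prediction and Spot Checks:\\
A Direct Proof of the Theorem of Gao, Wright and Leyton-Brown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A designer who wants careful evaluations can reward agents for agreeing with
a trusted evaluator, with one another, or both. Gao, Wright and Leyton-Brown
showed that when comparison with peers favors coordination on a free signal,
it saves no trusted evaluations: making truth telling a Pareto-dominant
equilibrium takes at least as many spot checks as making it a dominant
strategy with spot checks alone. Their proof uses three lemmas and two
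auxiliary thresholds. This note proves the full theorem in a few lines, with
no lemmas and without computing any threshold.
\end{abstract}

\section{Introduction}

An instructor who asks students to grade each other's essays must give them a
reason to read those essays. One option is to have a teaching assistant regrade
a random sample and to reward students whose grades match. Since the
assistant's time is scarce, the instructor would like this sample to be small.

Peer-prediction mechanisms appear to help, because they score reports against
other reports \citep{miller,dasgupta,shnayder}, and they can be combined with
trusted reports \citep{jurca}. Students, however, can agree without reading,
for instance by grading on length. \citet{gao16} modeled this possibility and
compared two ways of scoring an unchecked report: peer-prediction and a
constant reward. Their main result (Theorem~3 of that paper) gives a condition
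under which the constant reward needs no more spot checks, even when it is held
to the stronger standard of dominant strategies. Their proof derives an
indifference equation for each of three spot check probabilities and compares
them by substituting two of the probabilities into the equation for the third.

Later work has mostly varied the model. \citet{zarkoob} let the chance of a
check depend on the reports. \citet{xu} discuss the theorem and explain why
other measures of performance are kinder to peer-prediction. \citet{yu} give
the designer access to the cheap signals and penalize reports that resemble
them. The simplest earlier proof that I know is the original
one.\footnote{Comparisons and result numbers refer to \citet{gao16}. There are
also a journal version and an extended abstract \citep{gao19,gao20}, of which I
have seen only the abstracts.}

This note gives a shorter proof. Suppose that spot checks are too rare to make
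an isolated agent truthful. Then his best option is to shirk. Adding a peer
reward that also favors collective shirking leaves shirking an equilibrium, and
one that everybody prefers to truth telling. A single inequality establishes
both claims.

The ingredients are not new. That a common equilibrium of two games is an
equilibrium of their mixtures is folklore; it is the consistency axiom of
\citet{brandl}. \citet[Appendix~B]{gao16} already reason this way about
deviations that involve no effort. The simplification comes from grouping the
cost of effort with the spot check reward and fixing the probability in
advance. The same reasoning then handles every deviation, and the Pareto
comparison too.

\section{Peer-Prediction Mechanisms with Spot Checks}

The model is that of \citet{gao16}. Each of $n$ risk-neutral agents evaluates
some objects, reporting values in a finite set $Q$ and applying one strategy to
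all of his objects.

\paragraph{Strategies}
A \emph{full-effort} strategy pays $c^E\ge 0$ per object to observe a
high-quality signal $s^h$ and reports a function of it. A \emph{no-effort}
strategy reports a function of a free, low-quality signal $s^l$. Write $G^h$
and $G^l$ for these two sets of pure strategies. The \emph{truthful} strategy
$g^h\in G^h$ reports $s^h$. If the mechanism also asks for beliefs, a strategy
specifies those reports as well, and $g^h$ gives them honestly. Agents may mix.
A mixed strategy earns an average of the utilities of pure ones, so only pure
deviations need to be considered.

\paragraph{Rewards}
Each report is scored in one of two ways.

\begin{definition}[spot-checking mechanisms]
A \emph{spot-checking mechanism} $(p,y,z)$ scores a report, with probability
$p$, by a rule $y$ that compares the agent's reports with trusted ones.
Otherwise it uses a rule $z$ that depends on the reports of all agents. It is a
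\emph{spot-checking peer-prediction mechanism} if $z$ is a peer-prediction
mechanism, and it is \emph{peer-insensitive} if $z$ is a constant $W$.
\end{definition}

Let $Y(g)$ be the expected reward per object from $y$ to an agent who plays
$g$. Let $Z_i(\g)$ be agent $i$'s expected reward per object from $z$ at the
profile $\g=(g_1,\dots,g_n)$. As in the original analysis, $Y$ is the same for
all agents, and neither $Y$ nor $Z_i$ depends on $p$ or $c^E$. Agent $i$'s
expected utility per object is thus
\begin{equation}\label{eq:utility}
u_i(\g)=v(g_i)+(1-p)\,Z_i(\g),
\qquad\text{where}\quad
v(g)=\begin{cases}
p\,Y(g)-c^E & \text{if } g\in G^h,\\
p\,Y(g)     & \text{if } g\in G^l.
\end{cases}
\end{equation}
Also as in the original, spot checks are truthful: $g^h$ maximizes $Y$ on
$G^h$.\footnote{\citet{gao16} invoke this property in their Appendix~B. It does
not restrict their theorem. If the threshold $\pds$ of
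Definition~\ref{def:thresholds} is positive and finite, then $g^h$ maximizes
$v$ at some $p>0$, which forces the property. If $\pds=0$, there is nothing to
prove.}

\begin{definition}[the $g^l$ equilibrium]
Let $g^l$ be a maximizer of $Y$ on $G^l$, with ties broken in any way. Write
$\g^l$ and $\g^h$ for the profiles in which everyone plays $g^l$ and $g^h$,
respectively. When they are equilibria, they are called the
\emph{$g^l$ equilibrium} and the \emph{truthful equilibrium}.
\end{definition}

\paragraph{Incentive Guarantees}
A strategy is \emph{dominant} if it is a best response to all strategies of the
other agents. The peer-insensitive mechanism gives utility $v(g_i)+(1-p)W$, so
there a strategy is dominant exactly when it maximizes $v$. One profile
\emph{Pareto dominates} another if it gives every agent at least as much
utility. An equilibrium is \emph{Pareto dominant} if it Pareto dominates every
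equilibrium.

\begin{definition}[required spot check probabilities]\label{def:thresholds}
Fix $y$, $z$ and $c^E$. Let $\pds$ be the least $p\in[0,1]$ at which $g^h$ is
dominant in $(p,y,W)$. Let $\ppar$ be the least $p\in[0,1]$ at which $\g^h$ is
a Pareto-dominant equilibrium of $(p,y,z)$. If there is no least value, take
the infimum, with $\inf\emptyset=\infty$.
\end{definition}

\section{Why Doesn't Peer-Prediction Help?}

The first sentence of the following statement is Theorem~3 of \citet{gao16}.
The second says what goes wrong below $\pds$, and immediately implies the first.

\begin{theorem}[Gao, Wright and Leyton-Brown]\label{thm:main}
If a spot-checking peer-prediction mechanism has, at $c^E=p=0$, a $g^l$
equilibrium that Pareto dominates the truthful equilibrium, then
$\ppar\ge\pds$ for every $c^E\ge0$. Indeed, at every spot check probability
$p<\pds$, the profile $\g^l$ is an equilibrium that each agent strictly prefers
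to $\g^h$.
\end{theorem}

\begin{proof}
Fix $c^E\ge0$ and a probability $p<\pds$. The cost of effort is constant on
each of $G^h$ and $G^l$, so $g^h$ maximizes $v$ on $G^h$ and $g^l$ maximizes
$v$ on $G^l$. Since $p<\pds$, the strategy $g^h$ does not maximize $v$ on
$G^h\cup G^l$. Hence $g^l$ does, and $v(g^h)<v(g^l)$.

Fix an agent $i$, and let $\g$ be either a unilateral deviation by $i$ from
$\g^l$ or the truthful profile $\g^h$. Agent $i$'s utility at $c^E=p=0$ is
$Z_i$, so in both cases the hypothesis gives $Z_i(\g)\le Z_i(\g^l)$. Therefore
\[
u_i(\g)=v(g_i)+(1-p)\,Z_i(\g)\;\le\;v(g^l)+(1-p)\,Z_i(\g^l)=u_i(\g^l),
\]
with strict inequality when $\g=\g^h$. Thus $\g^l$ is an equilibrium, and each
agent strictly prefers it to $\g^h$.
\end{proof}

The hypothesis is used only as a weak inequality, while the conclusion is
strict for every agent. The theorem therefore also holds if Pareto domination
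is defined to require a strict gain for some or all agents.

The original proof passes through the probability $p_{\textup{el}}$ at which
the $g^l$ equilibrium disappears and the probability $p_{\textup{ex}}$ at which
truth telling overtakes it. It characterizes $\pds$ by an equation (Lemma~1).
It introduces an agent's best full-effort response, characterizes
$p_{\textup{el}}$, and shows $p_{\textup{el}}\ge\pds$ (Lemma~2). It then
characterizes $p_{\textup{ex}}$ and shows $p_{\textup{ex}}\ge\pds$ (Lemma~3).
Finally, it argues that $\ppar\ge\min(p_{\textup{el}},p_{\textup{ex}})$. The
proof above uses only the definition of $\pds$. It needs none of the three
equations, and so the question of whether they have solutions does not arise.

To apply the theorem, one checks its hypothesis for a particular $z$. This is a
separate task, which \citet[Corollaries~1 and~2]{gao16} take up for many
mechanisms. I do not revisit their whole list, but include two of their
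examples for illustration. In both, $r_{ij}$ is agent $i$'s report on object
$j$, and $i'$ is a randomly chosen other agent who evaluated $j$.

\begin{corollary}\label{cor:examples}
Suppose that all agents see the same low-quality signal for each object. Then
$\ppar\ge\pds$ for every $c^E\ge0$ in each of the following cases.
\begin{enumerate}
\item The unchecked reward is output agreement, $\Ind_{r_{ij}=r_{i'j}}$
\citep{waggoner}.
\item The unchecked reward is
$\Ind_{r_{ij}=r_{i'j}}-\sum_{s\in Q}F_i(s)F_{i'}(s)$, where $F_i$ and $F_{i'}$
are the two agents' report frequencies on fixed, disjoint, nonempty sets of
objects \citep{dasgupta,shnayder}; signals are independent and identically
distributed across objects; all high-quality signals have the same marginal
distribution; and $g^l(s^l)$ is uniform on $Q$.
\end{enumerate}
\end{corollary}
\begin{proof}
The verification is in Appendix~\ref{app:examples}.
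\end{proof}

\section{Conclusions and Future Work}

The theorem of \citet{gao16} follows from splitting utility into a part that an
agent controls alone and a part that depends on his peers. Below $\pds$ the
first part favors the no-effort strategy $g^l$. By hypothesis the second
favors it too, and hence so does their sum.

The proof also shows where an extension would need another idea. If agents
differ in cost or accuracy, the first part may favor effort for some and
shirking for others. If the chance of a check depends on other agents' reports,
as \citet{zarkoob} allow, the split in Equation~\eqref{eq:utility} can fail. It
would be useful to have equally simple comparisons in those settings.

\begin{thebibliography}{99}

\bibitem[Brandl and Brandt(2024)]{brandl}
F.~Brandl and F.~Brandt.
An axiomatic characterization of Nash equilibrium.
\emph{Theoretical Economics}, 19(4):1473--1504, 2024.

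\bibitem[Dasgupta and Ghosh(2013)]{dasgupta}
A.~Dasgupta and A.~Ghosh.
Crowdsourced judgement elicitation with endogenous proficiency.
In \emph{WWW}, 2013.

\bibitem[Gao et~al.(2016)]{gao16}
X.~A. Gao, J.~R. Wright, and K.~Leyton-Brown.
Incentivizing evaluation via limited access to ground truth: Peer-prediction
makes things worse. arXiv:1606.07042, 2016.

\bibitem[Gao et~al.(2019)]{gao19}
X.~A. Gao, J.~R. Wright, and K.~Leyton-Brown.
Incentivizing evaluation with peer prediction and limited access to ground
truth. \emph{Artificial Intelligence}, 2019. doi:10.1016/j.artint.2019.03.004.

\bibitem[Gao et~al.(2020)]{gao20}
X.~A. Gao, J.~R. Wright, and K.~Leyton-Brown.
Incentivizing evaluation with peer prediction and limited access to ground
truth (extended abstract). In \emph{IJCAI}, pages 5140--5144, 2020.

\bibitem[Jurca and Faltings(2005)]{jurca}
R.~Jurca and B.~Faltings.
Enforcing truthful strategies in incentive compatible reputation mechanisms.
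In \emph{WINE}, 2005.

\bibitem[Miller et~al.(2005)]{miller}
N.~Miller, P.~Resnick, and R.~Zeckhauser.
Eliciting informative feedback: The peer-prediction method.
\emph{Management Science}, 51(9):1359--1373, 2005.

\bibitem[Shnayder et~al.(2016)]{shnayder}
V.~Shnayder, A.~Agarwal, R.~Frongillo, and D.~C. Parkes.
Informed truthfulness in multi-task peer prediction. In \emph{EC}, 2016.

\bibitem[Waggoner and Chen(2014)]{waggoner}
B.~Waggoner and Y.~Chen.
Output agreement mechanisms and common knowledge. In \emph{HCOMP}, 2014.

\bibitem[Xu et~al.(2024)]{xu}
S.~Xu, Y.~Zhang, P.~Resnick, and G.~Schoenebeck.
Spot check equivalence: An interpretable metric for information elicitation
mechanisms. arXiv:2402.13567, 2024.

\bibitem[Yu and Zhang(2026)]{yu}
F.-Y. Yu and Y.~Zhang.
Speakeasy: Auditing cheap signals in peer prediction. arXiv:2612.31719, 2026.

\bibitem[Zarkoob et~al.(2019)]{zarkoob}
H.~Zarkoob, H.~Fu, and K.~Leyton-Brown.
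Report-sensitive spot-checking in peer-grading systems. arXiv:1906.05884, 2019.

\end{thebibliography}

\appendix

\section{Proof of Corollary~\ref{cor:examples}}\label{app:examples}

The calculations follow \citet[Appendix~F]{gao16}.

\begin{proof}
Let $\g$ be either a unilateral deviation by $i$ from $\g^l$ or the profile
$\g^h$. The proof of Theorem~\ref{thm:main} requires only that
$Z_i(\g)\le Z_i(\g^l)$.

The agreement term is always at most $1$, and it equals $1$ at $\g^l$ because
the agents share $s^l$. This settles the first case.

In the second case, independence across objects shows that the subtracted term
has expectation $\sum_s\mu_i(s)\mu_{i'}(s)$, where $\mu_k$ is the distribution
of agent $k$'s report. If $i'$ plays $g^l$, then $\mu_{i'}$ is uniform and this
sum is $1/|Q|$. At $\g^h$ we have $\mu_i=\mu_{i'}$, and the sum is at least
$1/|Q|$ by the Cauchy--Schwarz inequality. Hence
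$Z_i(\g)\le 1-1/|Q|=Z_i(\g^l)$.
\end{proof}

\end{document}
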